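# ETH-tight bounds for the total variation distance between hardcore models with hidden vertices

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider two hardcore models in the uniqueness regime on a common $n$-vertex graph, with $h$ vertices hidden. We study relative approximation of the total variation distance between their marginals on the visible vertices. Feng, Liu and Yang gave an FPRAS for $h=0$ and proved #P-hardness for $h=\lceil n^\alpha\rceil$.

We give an algorithm with running time $\Delta^{O(h)}\mathrm{poly}(n/\epsilon)$, where $\Delta$ bounds the degree. Under the randomized Exponential Time Hypothesis, its exponent is optimal up to a constant factor for every $\Delta\ge3$, even for deciding whether the distance is zero. Under the same hypothesis and without a degree bound, a number of hidden vertices that tends to infinity, however slowly, already rules out an FPRAS. If the hidden vertices are pairwise non-adjacent, the problem can be solved in time $n^{O(\log n)}\mathrm{poly}(1/\epsilon)$, and the hypothesis gives a matching $n^{\Omega(\log n)}$ lower bound. If the visible vertices are pairwise non-adjacent too, polynomially many arithmetic operations suffice.

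## 1 Introduction

For distributions $\mu,\nu$ on a finite set, the total variation distance (TV-distance)
$$d_{\rm TV}(\mu,\nu)=\tfrac12\sum_x|\mu(x)-\nu(x)|$$
measures how well one sample can tell them apart. Computing it exactly is #P-hard already for product distributions [BGM+23], where relative approximation is nevertheless tractable [FGJW23].

Feng, Liu and Yang [FLY25] took up relative approximation for spin systems. They gave an FPRAS for two hardcore models anywhere in the uniqueness regime. They also showed that this tractability does not survive marginalization: for every fixed $0<\alpha<1$, hiding $\lceil n^\alpha\rceil$ of the $n$ vertices makes the problem #P-hard [FLY25, Corollary 12].

We determine how far each of these two results extends. Summing out $h$ vertices costs $2^h$, so one might expect the transition at $h=\Theta(\log n)$. This turns out to be correct only for bounded degree. Our contributions are the following.

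- We construct pairs of models whose marginals agree unless the visible graph has an independent set meeting $k$ prescribed classes. The construction needs only $O(k)$ hidden vertices and works with arbitrarily small fields.
- We give an algorithm for the whole uniqueness regime that matches the resulting conditional lower bounds, up to constant factors in the exponent.

### 1.1 Hardness with few hidden vertices

Let $G=(V,E)$ have $n$ vertices and maximum degree at most $\Delta$, where $3\le\Delta\le n$. The hardcore model with fields $\lambda\in\mathbb R_{\ge0}^V$ gives each independent set $I$ probability proportional to $\lambda(I)=\prod_{v\in I}\lambda_v$. We fix a constant $0<\eta<1$ throughout and assume the *uniqueness condition*
$$\lambda_v\le(1-\eta)\lambda_c(\Delta)\quad\text{for all }v\in V,\qquad\text{where }\lambda_c(\Delta)=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^\Delta}.\tag{1}$$

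**Problem 1** (marginal TV-distance approximation).

- *Input:* hardcore models $\mu,\nu$ on $G$ with rational fields $\lambda^\mu,\lambda^\nu$ satisfying (1), a set $S\subseteq V$, and $0<\epsilon<1$.
- *Output:* a $(1\pm\epsilon)$-approximation of $d_{\rm TV}(\mu_S,\nu_S)$, where $\mu_S,\nu_S$ are the marginals on $S$.

**Problem 2** (marginal equivalence). Given $\mu,\nu,S$ as above, decide whether $\mu_S=\nu_S$.

Vertices in $S$ are *visible*, vertices in $H=V\setminus S$ are *hidden*, and $h=|H|$. Algorithms are randomized and succeed with probability at least $2/3$. Polynomial factors include the dependence on the bit length of the input. An approximation within any finite factor solves Problem 2, so we state lower bounds for that problem.

The *randomized Exponential Time Hypothesis* (rETH) says that, for some $s>0$, no randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{sN})$.

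**Theorem 3** (lower bounds). *Assume rETH. There is a constant $\gamma>0$ such that, for every gap $\eta$, Problem 2 cannot be solved*

- *(a) in time $\Delta^{\gamma h}\,\mathrm{poly}(n)$, for any fixed $\Delta\ge3$;*
- *(b) in time $O(n^{\gamma h})$ with unrestricted degree, for any fixed, sufficiently large $h$;*
- *(c) in time $O(n^{\gamma\log n})$ with unrestricted degree, even if $H$ is an independent set.*

### 1.2 Approximating the TV-distance when the hidden width is small

One algorithm matches all three bounds. A *hidden component* is a connected component of $G[H]$. For $D\subseteq H$, let $\partial D$ be the set of visible neighbors of $D$.

**Definition 4** (hidden width). The hidden width $\kappa$ is the least positive integer such that
$$\sum_{C:\,v\in\partial C}2^{|C|}\le2^\kappa\qquad\text{for every }v\in S,$$
where $C$ ranges over hidden components.

We always have $\kappa\le\max\{1,h\}$. If all hidden components have at most $c$ vertices, then $\kappa\le c+\lceil\log_2\Delta\rceil$.

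**Theorem 5** (general algorithm). *Problem 1 can be solved in time $\Delta^{O(\kappa)}\,\mathrm{poly}(n/\epsilon)$.*

No marginal lower bound is needed, and fields may be tiny or zero. The algorithm and the hard instances together locate the threshold for an FPRAS.

**Corollary 6** (threshold). *Let $h(n)\le n/2$ and $3\le\Delta(n)\le n$ be integer functions computable in time $\mathrm{poly}(n)$. Restrict to instances with exactly $h(n)$ hidden vertices and degree at most $\Delta(n)$.*

- *If $h(n)\log\Delta(n)=O(\log n)$, then Problem 1 has an FPRAS.*
- *If $h(n)\log\Delta(n)=\omega(\log n)$, then under rETH even Problem 2 has no polynomial-time algorithm.*

So, without a degree bound and under rETH, the FPRAS of [FLY25] extends to any constant number of hidden vertices and to no such function $h(n)\to\infty$. On the other hand, their #P-hardness result cannot be improved. For $h=n^{o(1)}$ and $\epsilon\ge1/\mathrm{poly}(n)$, Theorem 5 takes time $\exp(n^{o(1)})$. Under rETH the problem is then not even NP-hard.

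Theorems 3(c) and 5 also identify a case of quasi-polynomial complexity.

**Corollary 7.** *If $H$ is an independent set, then Problem 1 can be solved in time $\Delta^{O(\log\Delta)}\mathrm{poly}(n/\epsilon)$. With unrestricted degree and constant $\epsilon$, its complexity is $n^{\Theta(\log n)}$ under rETH.*

The hard instances behind Corollary 7 have edges inside $S$. Our last result shows what happens without them.

**Theorem 8** (improved algorithm for sparse visible graphs). *Let $\Delta_S$ be the maximum degree of $G[S]$. Problem 1 can be solved with $(\Delta_S+2)^{O(\kappa)}\mathrm{poly}(n/\epsilon)$ arithmetic operations. In particular, if $G$ is bipartite with sides $S$ and $H$, then $\mathrm{poly}(n/\epsilon)$ operations suffice for every $\Delta$.*

Theorem 8 counts real arithmetic operations because it calls the algorithm of [BCFM26], which is stated in that model. Our other results concern bit complexity.

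### 1.3 Related work and open problems

The closest work is [FLY25]. Its hardness proof recovers an exact count of independent sets in the hidden graph, so it cannot give a lower bound beyond $2^{O(h)}$. Our reductions put the hard instance in the visible graph. Earlier, Bogdanov, Mossel and Vadhan [BMV08] proved hardness of additive approximation for general Markov random fields with hidden vertices. Under (1), additive approximation is easy [FLY25].

Li and Yang [LY26] gave a deterministic algorithm for $h=0$, with bounded degree and fields bounded away from zero. Latent variables have been treated in mixtures of product distributions [FFYZ26, Fu26, BCFM26], latent trees [Fu26] and structured circuits [BCFM26]. If $S$ is independent, then $\mu_S$ is a mixture of at most $2^h$ product distributions, so [BCFM26] solves Problem 1 with $2^{O(h)}\mathrm{poly}(n/\epsilon)$ operations. Theorem 8 replaces $h$ by $\kappa$ in this bound.

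We borrow several ideas.

- The use of hidden vertices to create higher-order interactions is familiar from learning theory [BKM19, MMS21].
- Lemma 13 is a form of the halving argument in population recovery [WY16]; see also [CM19].
- Our estimator follows the coverage method of [KLM89]. Importance sampling against a coarse bound on the TV-distance appears in [FGJW23].
- The random independent set in Section 4.2 follows [LPS+18], and the grouping of clauses in Section 5.2 is standard [CHKX06].

Our results concern only the hardcore model, and the corresponding threshold for Ising models is open. We also leave open the constants in the exponents and the derandomization of Theorem 5.

## 2 Technical overview

**Hard instances.** Join two hidden vertices by a path of length two and a path of length three. The first path correlates them positively and the second negatively. With suitable fields the two effects cancel exactly. An occupied visible vertex can block the short path and undo the cancellation, so this pentagon acts as a switch.

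The ends of a chain of $k$ switches are correlated exactly when all $k$ switches are on. With two copies of the chain, we make this correlation the only difference between $\mu_S$ and $\nu_S$. Each switch can watch about $\Delta$ visible vertices, so detecting a difference amounts to a search among about $\Delta^k$ candidates.

**Algorithm.** We expand the logarithm of $\nu_S/\mu_S$ as a polynomial in the visible occupation variables. Its degree can be large. However, its coefficients at any one vertex come from fewer than $2^\kappa$ terms, so the coefficients of degree at most $\kappa+1$ control all the others. These low-degree coefficients give a lower bound on the TV-distance and a pointwise upper bound on the relative difference of the marginals. We use them to plant, in an ordinary sample, the rare patterns on which the models differ.

**Organization of the paper.** Section 3 compares these coefficients with the TV-distance. Section 4 proves Theorems 5 and 8. Section 5, which can be read independently, proves Theorem 3 and Corollary 6.

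## 3 Effective parameters versus total variation distance

In Sections 3 and 4, we write $d=d_{\rm TV}(\mu_S,\nu_S)$ and let $\pi$ stand for either $\mu$ or $\nu$. A configuration is identified with its set of occupied vertices. We write $Z^\pi(A)$ for the partition function of $G[A]$, and $N(T)$, $N[T]$ for open and closed neighborhoods.

Delete all visible vertices whose field is zero in both models, and then all hidden components with no visible neighbor. This preserves $d$, and every remaining hidden component has at most $\kappa$ vertices. We may assume $S\neq\varnothing$.

All fields are at most $\lambda_c(\Delta)\le12/\Delta\le4$. Subsets of independent sets are independent, so
$$\pi_S(y\cup R)\le\lambda^\pi(R)\,\pi_S(y)\qquad\text{for disjoint }y,R\subseteq S.\tag{2}$$
For an independent set $T\subseteq S$ and $X\sim\pi_S$, we have $\Pr[T\subseteq X]=\lambda^\pi(T)Z^\pi(V\setminus N[T])/Z^\pi(V)$. Since $(1+12/\Delta)^{\Delta+1}\le e^{16}$, this gives
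$$e^{-16|T|}\lambda^\pi(T)\le\Pr[T\subseteq X]\le\lambda^\pi(T).\tag{3}$$

A *block* is either a visible singleton or a set $\partial C$ with $C$ a hidden component. A set is *local* if it lies inside a block. There are at most $n$ blocks, each of size at most $\kappa\Delta$. Hence, for $t\ge0$,
$$\sum_{R\text{ local}}t^{|R|}\lambda^\pi(R)\le ne^{12t\kappa}.\tag{4}$$

### 3.1 Expansion of the likelihood ratio

Let $\Omega$ be the union of the supports of $\mu_S$ and $\nu_S$. Define $r>0$ and $L:\Omega\to[-\infty,\infty]$ by
$$r=\frac{\nu_S(\varnothing)}{\mu_S(\varnothing)},\qquad\frac{\nu_S(x)}{\mu_S(x)}=r\,e^{L(x)}.$$
Let $\mathcal D$ be the family of nonempty subsets of hidden components. Each visible vertex lies in $\partial D$ for fewer than $2^\kappa$ sets $D\in\mathcal D$. For $D\in\mathcal D$, put
$$c_D=\sum_{B\subseteq D}(-1)^{|D\setminus B|}\ln\frac{Z^\nu(B)}{Z^\mu(B)}.$$
The *effective parameters* are
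$$J_{\{v\}}=\ln\frac{\lambda_v^\nu}{\lambda_v^\mu}-\sum_{D:\,v\in\partial D}c_D,\qquad J_T=(-1)^{|T|}\sum_{D:\,T\subseteq\partial D}c_D\quad(|T|\ge2).\tag{5}$$
They vanish unless $T$ is local, and only those of singletons can be infinite. Each $e^{J_T}$ is rational or infinite, and can be computed exactly in time $2^{O(\kappa)}\mathrm{poly}(n)$. The same holds for $e^{L(x)}$, by the first formula in the next proof.

**Lemma 9.** *For every $x\in\Omega$, we have $L(x)=\sum_{\varnothing\ne T\subseteq x}J_T$.*

*Proof.* Summing out the hidden vertices gives
$$\frac{\pi_S(x)}{\pi_S(\varnothing)}=\lambda^\pi(x)\prod_C\frac{Z^\pi(C\setminus N(x))}{Z^\pi(C)}.$$
By Möbius inversion, $\ln(Z^\nu(B)/Z^\mu(B))=\sum_{\varnothing\ne D\subseteq B}c_D$ for $B\subseteq C$. Therefore
$$L(x)=\sum_{v\in x}\ln\frac{\lambda^\nu_v}{\lambda^\mu_v}+\sum_{D\in\mathcal D}c_D\big(\mathbf 1[x\cap\partial D=\varnothing]-1\big).$$
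Any infinite terms have the same sign, because $x\in\Omega$. Now substitute $\mathbf 1[x\cap\partial D=\varnothing]=\sum_{T\subseteq x\cap\partial D}(-1)^{|T|}$. ∎

### 3.2 Comparison with the TV-distance

Write $\langle t\rangle=1-e^{-|t|}$, with $\langle\pm\infty\rangle=1$. This function is increasing in $|t|$ and subadditive. Let $\mathcal T$ be the family of nonempty, local, independent sets of size at most $\kappa+1$. Define
$$\theta_T=\langle J_T\rangle,\qquad\Theta(x)=\sum_{T\in\mathcal T,\,T\subseteq x}\theta_T,\qquad\Psi_\pi=\sum_{T\in\mathcal T}\theta_T\lambda^\pi(T),$$
$$M(x)=\sum_{B\text{ block}}4^{|x\cap B|},\qquad K=n2^{150\kappa}\ge ne^{100\kappa}.$$
Note that
$$\sum_{T\subseteq x\text{ local}}3^{|T|}\le M(x).\tag{6}$$

When $H=\varnothing$, we have $\theta_{\{v\}}\max\{\lambda_v^\mu,\lambda_v^\nu\}=|\lambda_v^\mu-\lambda_v^\nu|$. Thus $\Psi_\pi$ plays the role of the parameter distance in [FLY25]. The algorithm rests on three lemmas.

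**Lemma 10** (pointwise bound). *For every $x\in\Omega$, we have $\langle L(x)\rangle\le M(x)\Theta(x)$.*

**Lemma 11** (moment bound). *If $T\in\mathcal T$, $\lambda^\pi(T)>0$ and $X\sim\pi_S$, then $\mathbf E[M(X)^2\mid T\subseteq X]\le K^2$.*

**Lemma 12** (TV-distance lower bound). *We have $\Psi_\pi\le K^2d$.*

The first of these needs a fact about sparse functions.

**Lemma 13.** *Let $P$ be a finite set and $t\ge0$ an integer. Suppose $f:2^P\to\mathbb R$ is nonzero on fewer than $2^{t+1}$ sets. Put $f^\uparrow(U)=\sum_{A\supseteq U}f(A)$. If $|f^\uparrow(U)|\le\delta$ whenever $|U|\le t$, then $\|f\|_\infty\le3^{|P|}\delta$.*

*Proof.* We use induction on $|P|$, the case $P=\varnothing$ being trivial. Pick $u\in P$. For $A\subseteq P\setminus\{u\}$, put $f_0(A)=f(A)$ and $f_1(A)=f(A\cup\{u\})$. Then
$$(f_0+f_1)^\uparrow(U)=f^\uparrow(U),\qquad f_1^\uparrow(U)=f^\uparrow(U\cup\{u\}).$$
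By induction, $\|f_0+f_1\|_\infty\le3^{|P|-1}\delta$.

Some $f_i$ is nonzero on fewer than $2^t$ sets. If $t=0$, it vanishes. Otherwise $|f_i^\uparrow(U)|\le2\delta$ for $|U|\le t-1$, and induction gives $\|f_i\|_\infty\le2\cdot3^{|P|-1}\delta$. The triangle inequality then bounds $f_{1-i}$ by $3^{|P|}\delta$. ∎

*Proof of Lemma 10.* Let $T$ be local and independent with $|T|\ge2$. Fix distinct $v,v'\in T$ and put $P=T\setminus\{v,v'\}$. For $A\subseteq P$, let $f(A)$ be the sum of $c_D$ over all $D$ with $v,v'\in\partial D$ and $\partial D\cap P=A$.

The function $f$ is nonzero on fewer than $2^\kappa$ sets. By (5), $f^\uparrow(U)=\pm J_{U\cup\{v,v'\}}$ and $f(P)=\pm J_T$. Lemma 13 with $t=\kappa-1$ shows that
$$|J_T|\le3^{|T|}|J_U|\quad\text{for some }U\in\mathcal T\text{ with }U\subseteq T\text{ and }|U|\ge2.\tag{7}$$
Hence $\theta_T\le3^{|T|}\Theta(x)$ for every nonempty local $T\subseteq x$; for singletons this is immediate. The lemma follows from Lemma 9, subadditivity and (6). ∎

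*Proof of Lemma 11.* By (2), $\Pr[R\subseteq X\mid T\subseteq X]\le\lambda^\pi(R)$ whenever $R\cap T=\varnothing$. By Cauchy–Schwarz and the binomial theorem,
$$M(X)^2\le n\sum_B16^{|X\cap B|}\le n\,16^{|T|}\sum_B\ \sum_{R\subseteq B\setminus T}15^{|R|}\,\mathbf 1[R\subseteq X].$$
The fields in a block sum to at most $12\kappa$. The conditional expectation is therefore at most $n^2\,16^{\kappa+1}e^{180\kappa}\le K^2$. ∎

*Proof of Lemma 12.* Put $\Lambda=L+\ln r$. For $y\in\Omega$,
$$|\mu_S(y)-\nu_S(y)|=\max\{\mu_S(y),\nu_S(y)\}\,\langle\Lambda(y)\rangle,$$
so $\sum_y\pi_S(y)\langle\Lambda(y)\rangle\le2d$. We claim that every $x\in\Omega$ satisfies
$$\Theta(x)\le M(x)\sum_{R\subseteq x\text{ local}}\langle\Lambda(x\setminus R)\rangle.\tag{8}$$

If $\Lambda(x)$ is infinite, the term $R=\varnothing$ equals $1$, and (8) follows from (6). Otherwise $\Lambda$ is finite on all subsets of $x$. For nonempty $U\subseteq x$, Lemma 9 gives
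$$E_U:=\sum_{R\subseteq U}(-1)^{|R|}\Lambda(x\setminus R)=\sum_{A:\,U\subseteq A\subseteq x}J_A.$$
In particular, $E_U=0$ unless $U$ is local. Möbius inversion gives $J_T=\sum_{U:\,T\subseteq U\subseteq x}(-1)^{|U\setminus T|}E_U$. By subadditivity,
$$\theta_T\le\sum_{\substack{U\text{ local}\\T\subseteq U\subseteq x}}\ \sum_{R\subseteq U}\langle\Lambda(x\setminus R)\rangle.$$
Sum this over $T$. By (6) there are at most $M(x)$ pairs $(T,U)$, which proves (8).

Now let $X\sim\pi_S$. Lemma 11 and Markov's inequality give $\Pr[M(X)\le2K\mid T\subseteq X]\ge3/4$. Together with (3), this yields
$$\mathbf E\big[\Theta(X)\mathbf 1[M(X)\le2K]\big]\ge\tfrac34e^{-32\kappa}\Psi_\pi.$$
By (8), (2) and (4), the same expectation is at most
$$2K\sum_{R\text{ local}}\lambda^\pi(R)\sum_y\pi_S(y)\langle\Lambda(y)\rangle\le4Kne^{12\kappa}d.$$
Hence $\Psi_\pi\le\frac{16}3ne^{44\kappa}Kd\le K^2d$. ∎

## 4 The algorithm for instances with small hidden width

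We use two known algorithms.

**Proposition 14.** *Under (1), each of the following can be done in time $\mathrm{poly}(n/\delta)$:*

- *sampling from $\pi$ within TV-distance $\delta$ ([CFYZ22, CE22], as applied in [FLY25]);*
- *estimating $d_{\rm TV}(\mu_S,\nu_S)$ within additive error $\delta$, with probability $0.95$ ([FLY25, Theorem 13], amplified by taking medians).*

Call $\varphi:\Omega\to\mathbb R$ *admissible* if $|\varphi(x)|\le\langle L(x)\rangle$ for all $x$. Consider the following task.

> **Task E.** Given $\pi$ and an admissible $\varphi$, estimate $\mathbf E_{\pi_S}[\varphi]$ within additive error $\epsilon d/20$, with probability at least $0.95$.

**Lemma 15.** *Problem 1 reduces to at most three instances of Task E and $\mathrm{poly}(K/\epsilon)$ further time. In each instance, $\varphi(x)$ is obtained from $e^{L(x)}$ by $O(1)$ rational operations and comparisons.*

*Proof.* Define
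$$\alpha=\mathbf E_{\mu_S}[1-\min\{1,e^L\}],\qquad\beta=\mathbf E_{\nu_S}[1-\min\{1,e^{-L}\}].$$
Both integrands are admissible. The algorithm is as follows.

> 1. Use Task E to obtain estimates $\hat\alpha$ and $\hat\beta$.
> 2. If $\max\{\hat\alpha,\hat\beta\}>1/4$, return an additive estimate of $d$ with error $\epsilon/(5K^3)$.
> 3. Otherwise put $\hat r=(1-\hat\beta)/(1-\hat\alpha)$ and $\varphi=\min\{1,\hat r\}-\min\{1,\hat re^L\}$.
> 4. Return $1-\min\{1,\hat r\}$ plus the Task E estimate of $\mathbf E_{\mu_S}[\varphi]$.

The function in step 3 is admissible, since it is the difference of two numbers in $[0,1]$ that are within a factor $e^{|L|}$ of each other. With probability at least $0.8$ all calls succeed, and we assume that they do.

Lemmas 10–12 and (3) give
$$\mathbf E_{\pi_S}\langle L\rangle\le\sum_{T\in\mathcal T}\theta_T\,\mathbf E\big[M(X)\mathbf 1[T\subseteq X]\big]\le K\Psi_\pi\le K^3d.\tag{9}$$
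If the algorithm stops in step 2, then $\max\{\alpha,\beta\}\ge1/5$. So $d\ge1/(5K^3)$, and the output is correct.

Otherwise $\alpha,\beta\le0.3$. We have
$$\frac{1-\alpha}{\mu_S(\varnothing)}=\sum_x\min\Big\{\frac{\mu_S(x)}{\mu_S(\varnothing)},\frac{\nu_S(x)}{\nu_S(\varnothing)}\Big\}=\frac{1-\beta}{\nu_S(\varnothing)}.$$
Thus $r=(1-\beta)/(1-\alpha)$, and $|\ln\hat r-\ln r|\le2(\epsilon d/20)/0.7=\epsilon d/7$. Finally, $d=\mathbf E_{\mu_S}[1-\min\{1,re^L\}]$, and $t\mapsto\min\{1,e^t\}$ is $1$-Lipschitz. The output therefore has error at most $\epsilon d/7+\epsilon d/20\le\epsilon d$. ∎

### 4.1 Basic algorithm (Proof of Theorem 5)

A *$\Gamma$-proposal* for $\pi$ is a random pair $(T,W)$ with $0\le W\le\Gamma d$, such that $W=0$ unless $T\in\mathcal T$, and
$$\mathbf E\big[W\mathbf 1[T=U]\big]=\theta_U\lambda^\pi(U)\qquad\text{for all }U\in\mathcal T.$$
Given a proposal and an admissible $\varphi$, define an estimator $\Xi$ as follows.

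> 1. Draw $(T,W)$ and, independently, a full configuration $Y\sim\pi$.
> 2. If $W=0$ or $Y\cap N[T]\ne\varnothing$, put $\Xi=0$.
> 3. Otherwise put $X'=(Y\cap S)\cup T$ and $\Xi=W\varphi(X')/\Theta(X')$.

In step 3 we have $\theta_T\lambda^\pi(T)>0$, so $X'\in\Omega$ and $\Theta(X')>0$.

**Lemma 16.** *We have $\mathbf E[\Xi]=\mathbf E_{\pi_S}[\varphi]$, $\ \mathbf E|\Xi|\le K^3d$ and $\mathbf E[\Xi^2]\le\Gamma K^4d^2$.*

*Proof.* For $U\in\mathcal T$, the map $Y\mapsto Y\cup U$ is a bijection from independent sets avoiding $N[U]$ to independent sets containing $U$. It satisfies $\lambda^\pi(U)\pi(Y)=\pi(Y\cup U)$. Hence, for $X\sim\pi_S$,
$$\mathbf E[\Xi]=\sum_{U\in\mathcal T:\,\theta_U>0}\theta_U\,\mathbf E\Big[\mathbf 1[U\subseteq X]\frac{\varphi(X)}{\Theta(X)}\Big]=\mathbf E[\varphi(X)].$$
The last step uses that $\varphi$ vanishes wherever $\Theta$ does, by Lemma 10. The same calculation for $|\varphi|$, together with (9), bounds $\mathbf E|\Xi|$. Since $|\varphi|\le M\Theta$ and $W\le\Gamma d$, Lemmas 11 and 12 give
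$$\mathbf E[\Xi^2]\le\Gamma d\sum_{U\in\mathcal T}\theta_U\,\mathbf E\big[\mathbf 1[U\subseteq X]M(X)^2\big]\le\Gamma dK^2\Psi_\pi\le\Gamma K^4d^2.\qquad∎$$

By Chebyshev's inequality, the average of $N=O(\Gamma K^4/\epsilon^2)$ independent copies of $\Xi$ has error at most $\epsilon d/40$ with probability $0.99$.

*Proof of Theorem 5.* Each block has at most $(\kappa+1)\Delta$ elements, so $|\mathcal T|\le n(e\Delta)^{\kappa+1}$. Enumerate $\mathcal T$ and compute the rational numbers $\theta_T$ and $\Psi_\pi$.

Put $W=\Psi_\pi$ and, if $\Psi_\pi>0$, draw $T$ with probability $\theta_T\lambda^\pi(T)/\Psi_\pi$. By Lemma 12 this is a $K^2$-proposal. Generate each of the $N$ pairs $(T,Y)$ within TV-distance $1/(100N)$, using Proposition 14. The run can then be coupled with an exact one with probability $0.99$.

This solves Task E in time $\Delta^{O(\kappa)}\mathrm{poly}(n/\epsilon)$. All numbers involved are rationals whose bit length obeys the same bound. Lemma 15 completes the proof. ∎

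### 4.2 Advanced algorithm (Proof of Theorem 8)

The base $\Delta$ above came only from enumerating $\mathcal T$. We avoid the enumeration with the following result.

**Proposition 17** ([BCFM26, Theorem 3.1]). *The TV-distance between two mixtures of at most $m$ product distributions on $\{0,1\}^n$ can be approximated within a factor $1\pm\zeta$, with probability $1-\zeta$, using $\mathrm{poly}(n,m,1/\zeta)$ arithmetic operations.*

**Lemma 18.** *Let $P$ be a finite set with weights $\lambda_v\ge0$. Given $A_1,\dots,A_m\subseteq P$ and reals $c_1,\dots,c_m$, put*
$$f(R)=\lambda(R)\Big|\sum_jc_j\mathbf 1[R\subseteq A_j]\Big|\qquad(R\subseteq P).$$
*With $\mathrm{poly}(|P|,m,1/\zeta)$ arithmetic operations, one can approximate $\sum_Rf(R)$ within a factor $1\pm\zeta$ with probability $1-\zeta$. If the sum is positive, one can also sample $R$ proportionally to $f$ within TV-distance $\zeta$.*

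*Proof.* Each function $R\mapsto\lambda(R)\mathbf 1[R\subseteq A_j]$ is a product measure of known total mass. So $f=|f_+-f_-|$, where $f_+$ and $f_-$ are nonnegative combinations of product measures. Let $z$ be their combined mass, which we may assume is positive.

Add one Boolean coordinate and form the mixtures
$$(f_+\otimes\delta_0+f_-\otimes\delta_1)/z\qquad\text{and}\qquad(f_-\otimes\delta_0+f_+\otimes\delta_1)/z.$$
Their TV-distance is $\sum_Rf(R)/z$, so Proposition 17 approximates the sum.

Requiring $v\in R$, or requiring $v\notin R$, leaves a sum of the same form over subsets of $P\setminus\{v\}$. We can therefore sample by deciding the elements one at a time, with accuracy $O(\zeta/|P|)$ at each step. ∎

*Proof of Theorem 8.* Fix $\pi$ and write $\lambda=\lambda^\pi$.

*Dominating weights.* We have $|c_D|\le2^\kappa\kappa\ln5\le4^\kappa$. For $|U|\ge2$ this gives $|J_U|\le8^\kappa$, and so $|J_U|\le(1+|J_U|)\theta_U\le9^\kappa\theta_U$. By (7) and (4),
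$$\sum_{\substack{T\text{ independent}\\|T|\ge2}}|J_T|\lambda(T)\le\sum_{U\in\mathcal T}9^\kappa3^{|U|}\theta_U\lambda(U)\sum_{R\text{ local}}3^{|R|}\lambda(R)\le81^\kappa ne^{36\kappa}\Psi_\pi\le K\Psi_\pi.\tag{10}$$

The numbers $d$ and $e^{J_T}$, for $|T|\ge2$, are rationals of bit length $2^{O(\kappa)}\mathrm{poly}(n)$. So we can fix $b=2^{O(\kappa)}\mathrm{poly}(n)$ such that $d$ and each such $|J_T|$ are either zero or at least $2^{-b}$. Round every $c_D$ to a rational with error at most $2^{-b-\kappa-1}5^{-n}$, and let $\tilde J_T$ be the resulting value in (5). Define
$$a(\varnothing)=0,\qquad a(T)=\theta_T\lambda(T)\ \ (|T|=1),\qquad a(T)=2|\tilde J_T|\lambda(T)\ \ (|T|\ge2).$$
Then $a(T)\ge\theta_T\lambda(T)$ for nonempty $T$. If $d>0$, then (10), Lemma 12 and $\sum_T\lambda(T)\le5^n$ give
$$\sum_{T\text{ independent}}a(T)\le\Psi_\pi+2K\Psi_\pi+2^{-b}\le4K^3d.\tag{11}$$

*The proposal.* Mark each visible vertex independently with probability $p=1/(\Delta_S+2)$. Let $I$ be the set of marked vertices with no marked neighbor. It is independent, and every $U\in\mathcal T$ satisfies
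$$p_U:=\Pr[U\subseteq I]=p^{|U|}(1-p)^{|N(U)\cap S|}\ge(p/e)^{\kappa+1}.$$
Let $a_I=\sum_{T\subseteq I}a(T)$. If $a_I=0$, put $W=0$. Otherwise draw $T\subseteq I$ with probability $a(T)/a_I$, and put
$$W=\frac{a_I\,\theta_T\lambda(T)}{a(T)\,p_T}\ \text{ if }T\in\mathcal T,\qquad W=0\ \text{ otherwise}.$$
Then $\mathbf E[W\mathbf 1[T=U]]=\theta_U\lambda(U)$ for all $U\in\mathcal T$. By (11), this is a $\Gamma$-proposal with $\Gamma=4K^3(e/p)^{\kappa+1}$. This also holds if $d=0$, since Lemma 12 then forces $W=0$.

*Implementation.* Order $S$, and group the subsets of $I$ of size at least two by their two smallest elements. Up to a constant factor, the weights in each group have the form in Lemma 18 with $m\le2^\kappa$. Singletons are handled directly. So we can approximate $a_I$ and approximately sample $T$.

Take all accuracy parameters to be a sufficiently small inverse polynomial $\zeta$ in $N$, $K$ and $1/\epsilon$. With probability $0.99$, the run agrees with an exact one, except that each $W$ is multiplied by a factor in $1\pm\zeta$. By Lemma 16 and Markov's inequality, with probability $0.99$ these factors change the average by at most $100\zeta K^3d\le\epsilon d/40$.

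To evaluate $\Theta(X')$, enumerate the local subsets of $X'$ block by block. This lists at most $M(X')$ sets. Given $(T,W)$ and that step 3 of the estimator is reached, $X'$ has law $\pi_S$ conditioned on containing $T$. Lemma 11 thus bounds the expected number of listed sets by $K$. Abort if the total exceeds $100NK$, which has probability at most $0.01$ in the exact run.

Altogether, Task E is solved with probability at least $0.96$, using $(\Delta_S+2)^{O(\kappa)}\mathrm{poly}(n/\epsilon)$ operations. Lemma 15 gives the first assertion. In the bipartite case, $\Delta_S=0$ and $\kappa\le2+\log_2n$, which gives the second. ∎

## 5 Proofs of hardness results

### 5.1 Two constructions

Let $G_0$ be a graph on $S$ with disjoint classes $V_1,\dots,V_k\subseteq S$, where $k\ge1$. Fix a rational $0<\lambda\le1$, and give every visible vertex field $\lambda$ in both models. The *pattern* of $x\subseteq S$ is the vector $z(x)\in\{0,1\}^k$ with $z_i(x)=1$ exactly when $x\cap V_i\ne\varnothing$.

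After adding hidden vertices, let $w_\pi(x)$ be the total weight of the independent sets whose visible part is $x$. Both constructions have $w_\mu(\varnothing)=w_\nu(\varnothing)$. Consequently, $\mu_S=\nu_S$ if and only if $w_\mu(x)=w_\nu(x)$ for every independent $x$.

A *read-once formula* is built from binary AND and OR gates and uses each variable exactly once.

**Lemma 19** (switching network). *Let $F$ be a read-once formula in $z_1,\dots,z_k$. In polynomial time, one can add at most $14k$ hidden vertices to $G_0$ and choose fields in $(0,\lambda]$ so that:*

1. *$\mu_S\ne\nu_S$ if and only if $F(z(x))=1$ for some independent set $x$ of $G_0$;*
2. *$G[H]$ has maximum degree at most $3$;*
3. *each $V_i$ is completely joined to its own two hidden vertices, which have degree $2$ in $G[H]$, and there are no other edges between $S$ and $H$.*

*If $F$ is a conjunction, then $h=10k$.*

*Proof.* For each subformula we build a hidden network with two terminals $s,t$ of degree two. For $i,j\in\{0,1\}$, let $Q_x(i,j)$ be the total weight of the network's independent sets that avoid $N(x)$ and put $s,t$ in states $i,j$, where state $1$ means occupied. The fields of $s$ and $t$ are not counted in $Q_x$. Unless stated otherwise, a non-terminal vertex has field $\lambda$.

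*Variable $z_i$.* Take the pentagon formed by the paths $s,a,t$ and $s,b,c,t$. Give $a$ the field $\lambda^2/(1+2\lambda)$ and join it to $V_i$. Then
$$Q_x=\begin{pmatrix}(1+\lambda)^2&1+\lambda\\1+\lambda&1\end{pmatrix}\ \text{ if }z_i(x)=0,\qquad Q_x=\begin{pmatrix}1+2\lambda&1+\lambda\\1+\lambda&1\end{pmatrix}\ \text{ if }z_i(x)=1.$$
The determinants are $0$ and $-\lambda^2$.

*AND.* Given networks with terminals $(s_1,t_1)$ and $(s_2,t_2)$, add the edge $t_1s_2$ and use $(s_1,t_2)$ as terminals. Then
$$Q_x=Q_x^{(1)}\begin{pmatrix}1&\lambda\\\lambda&0\end{pmatrix}Q_x^{(2)}.$$

*OR.* Add a new terminal $s$ adjacent to $s_1,s_2$, and a new terminal $t$ adjacent to $t_1,t_2$. With $\circ$ denoting the entrywise product,
$$Q_x=(AQ^{(1)}_xA^{\mathsf T})\circ(AQ^{(2)}_xA^{\mathsf T}),\qquad A=\begin{pmatrix}1&\lambda\\1&0\end{pmatrix}.$$

Every matrix $Q_x$ has positive entries, as do both factors in the entrywise product. We claim that

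- if $F(z(x))=0$, then $Q_x$ is singular;
- if $z(x)$ is a minimal satisfying assignment of $F$, then $Q_x$ is nonsingular.

The claim holds for a variable, and we proceed by induction. At an AND gate, $Q_x$ is singular exactly when the matrix of some child is. A false gate has a false child, and a minimal satisfying assignment is minimal for both children.

At an OR gate, $A$ is invertible, and entrywise multiplication by a positive rank-one matrix preserves rank, because it only rescales rows and columns. A false gate has two singular children. A minimal satisfying assignment is minimal for one child and identically zero on the other, so exactly one child is singular. This proves the claim.

Now take two copies of the network for $F$, with terminals $(s,t)$ and $(s',t')$, attached to the same classes. Give $(s,t,s',t')$ the fields
$$(\lambda,\lambda,\tfrac\lambda2,\tfrac\lambda2)\ \text{ in }\mu,\qquad(\lambda,\tfrac\lambda2,\tfrac\lambda2,\lambda)\ \text{ in }\nu.$$
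Put $q_x(u,v)=(1,u)\,Q_x\,(1,v)^{\mathsf T}$. For independent $x$,
$$w_\mu(x)-w_\nu(x)=\lambda^{|x|}\Big(q_x(\lambda,\lambda)\,q_x(\tfrac\lambda2,\tfrac\lambda2)-q_x(\lambda,\tfrac\lambda2)\,q_x(\tfrac\lambda2,\lambda)\Big)=\frac{\lambda^{|x|+2}}4\det Q_x.$$
This vanishes whenever $F(z(x))=0$, and in particular at $x=\varnothing$. If $F(z(x))=1$, we can remove whole classes from $x$ until its pattern is a minimal satisfying assignment. The difference is nonzero at the resulting independent set. This proves item 1.

Items 2 and 3 hold by construction. Each copy has five vertices per variable and two per OR gate, which gives the bounds on $h$. ∎

**Lemma 20** (independent hidden vertices). *One can add $2^k$ pairwise non-adjacent hidden vertices to $G_0$, with fields in $\{\lambda/2,\lambda\}$, so that $\mu_S\ne\nu_S$ if and only if some independent set of $G_0$ meets every class.*

*Proof.* For each $A\subseteq[k]$, add a vertex $u_A$ adjacent to $\bigcup_{i\in A}V_i$. In $\mu$, its field is $\lambda$ if $|A|$ is even and $\lambda/2$ if $|A|$ is odd. In $\nu$ the two values are exchanged.

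Let $x$ be independent, and let $B$ index the classes that it misses. The vertex $u_A$ has no neighbor in $x$ exactly when $A\subseteq B$. Hence
$$\frac{w_\mu(x)}{w_\nu(x)}=\Big(\frac{1+\lambda}{1+\lambda/2}\Big)^{\sum_{A\subseteq B}(-1)^{|A|}}.$$
The exponent is $1$ if $B=\varnothing$ and $0$ otherwise. ∎

### 5.2 Reduction from satisfiability

Call a CNF formula *sparse* if each clause has at most three literals and each variable occurs at most three times. Combine the sparsification lemma [IPZ01] with the linear-size reduction of [Tov84]. Under rETH, this yields $s_0>0$ such that satisfiability of sparse formulas with $m$ clauses has no randomized $O(2^{s_0m})$-time algorithm.

**Lemma 21.** *Let $\Phi$ be a sparse formula with $m$ clauses, let $1\le g\le m$ be an integer, and put $k=\lceil m/g\rceil$. For any rational $0<\lambda\le1$, one can construct an instance of each type below, with all fields in $(0,\lambda]$, such that $\mu_S\ne\nu_S$ exactly when $\Phi$ is satisfiable.*

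| Type | Visible vertices | Hidden vertices | Structure |
|---|---|---|---|
| I | at most $k3^g$ | $10k$ | degree at most $9^g$ |
| II | at most $k3^g$ | $2^k$ | $H$ independent |
| III | at most $6m$ | at most $84m$ | degree at most $3$ |

*The construction time is polynomial in $m$, the listed size bounds and the bit length of $\lambda$.*

*Proof.* Split the clauses into $k$ groups of size at most $g$. A vertex of $V_i$ is a choice of one literal from each clause of group $i$, with no two chosen literals complementary. Join two vertices if they choose complementary literals. An independent set meeting every class exists exactly when $\Phi$ is satisfiable.

A vertex chooses at most $g$ literals. Each has at most two complementary occurrences, and each occurrence is chosen by at most $3^{g-1}$ vertices. So this graph has degree at most $2g3^{g-1}$. Lemma 19 with $F=z_1\wedge\dots\wedge z_k$ gives type I, since $\max\{2g3^{g-1},3^g\}+2\le9^g$. Lemma 20 gives type II.

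For type III, first eliminate pure literals, so that each variable occurs with both signs. For every occurrence $o$ of a literal, create two adjacent visible vertices $y_o$ and $\bar y_o$. Thus $G_0$ is a matching. Make each vertex its own class, and use its name for the corresponding variable of the read-once formula
$$F=\bigwedge_{\text{clauses }C}\Big(\bigvee_{o\in C}y_o\Big)\ \wedge\bigwedge_{\text{variables }u}\Big(\bigwedge_{o\text{ of }u}\bar y_o\ \vee\bigwedge_{o\text{ of }\neg u}\bar y_o\Big).$$

Given a satisfying assignment of $\Phi$, choose $y_o$ for true occurrences and $\bar y_o$ for false ones. This independent set satisfies $F$.

Conversely, let an independent set $x$ satisfy $F$. For each variable $u$, one of the literals $u,\neg u$ has $\bar y_o\in x$ at all its occurrences. Make that literal false. Every clause has an occurrence with $y_o\in x$. Then $\bar y_o\notin x$, so this occurrence is true, and $\Phi$ is satisfied.

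Apply Lemma 19 with at most $6m$ classes. Each visible vertex has one visible and two hidden neighbors. Since the classes are singletons, hidden vertices also have degree at most three. ∎

### 5.3 The lower bounds (Proofs of Theorem 3 and Corollary 6)

Fix a rational $0<\lambda_0\le1-\eta$. For an instance with degree bound $\Delta$, take $\lambda=\lambda_0/\Delta$. Then (1) holds, because $\lambda_c(\Delta)>1/\Delta$. We may pad $S$ or $H$ with isolated vertices of field $\lambda$ without changing whether $\mu_S=\nu_S$.

*Proof of Theorem 3.* Let $\Phi$ be a sparse formula with $m$ clauses, where $m$ is large.

(a) If $\Delta<9$, use type III, for which $\Delta^h\le8^{84m}$. Otherwise use type I with $g=\lfloor\log_9\Delta\rfloor$. Then $\Delta\le9^{2g}$ and $h\le20m/g$, so $\Delta^h\le9^{40m}$. In both cases $n=O_\Delta(m)$. The assumed algorithm would decide $\Phi$ in time $2^{252\gamma m}\mathrm{poly}(m)$.

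(b) Put $k_0=\lfloor h/10\rfloor\ge h/20$. Use type I with $g=\lceil m/k_0\rceil$, and pad to exactly $h$ hidden vertices. Then $n=O_h(3^{20m/h})$. For sufficiently large $h$, the construction takes time $O(2^{s_0m/2})$. The assumed algorithm takes time $O(3^{20\gamma m})$.

(c) Use type II with $g=\lceil\sqrt m\rceil$. Then $k\le g$ and $n\le g3^g+2^g\le2^{3g}$. The construction takes time $2^{O(\sqrt m)}$, and $n^{\gamma\log_2n}\le2^{36\gamma m}$.

With $\gamma=s_0/300$, each case contradicts rETH. ∎

*Proof of Corollary 6.* The first statement follows from Theorem 5 and $\kappa\le\max\{1,h\}$.

For the second, suppose that Problem 2 has a polynomial-time algorithm on the restricted instances. Given a sparse formula with $m$ clauses, put $n=\lceil2^{\xi m}\rceil$ for a constant $0<\xi<1$. Then $h(n)\log\Delta(n)=\omega(m)$. For large $m$, choose an instance as follows.

- If $\Delta(n)<9$, use type III. It has at most $84m\le h(n)$ hidden vertices and at most $6m\le n/2$ visible ones.
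- Otherwise use type I with $g=\lfloor\log_9\Delta(n)\rfloor\le m$. It has at most $40m/\log_9\Delta(n)\le h(n)$ hidden vertices and at most $m\sqrt n\le n/2$ visible ones.

Pad to exactly $h(n)$ hidden and $n-h(n)$ visible vertices. The formula is then decided in time $\mathrm{poly}(n)=2^{O(\xi m)}$, where the constant in the exponent does not depend on $\xi$. For small enough $\xi$, this contradicts rETH. ∎

## References

- [BCFM26] A. Bhattacharyya, G. Cormode, Y. Fu, K. S. Meel. Total variation distance estimation through domain reduction. arXiv:2609.18707.
- [BGM+23] A. Bhattacharyya, S. Gayen, K. S. Meel, D. Myrisiotis, A. Pavan, N. V. Vinodchandran. On approximating total variation distance. IJCAI 2023.
- [BKM19] G. Bresler, F. Koehler, A. Moitra. Learning restricted Boltzmann machines via influence maximization. STOC 2019.
- [BMV08] A. Bogdanov, E. Mossel, S. Vadhan. The complexity of distinguishing Markov random fields. RANDOM 2008.
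- [CE22] Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. FOCS 2022.
- [CFYZ22] X. Chen, W. Feng, Y. Yin, X. Zhang. Optimal mixing for two-state anti-ferromagnetic spin systems. FOCS 2022.
- [CHKX06] J. Chen, X. Huang, I. A. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. J. Comput. Syst. Sci., 2006.
- [CM19] S. Chen, A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. STOC 2019.
- [FFYZ26] W. Feng, Y. Fu, M. Yang, A. Zhang. On computing total variation distance between mixtures of product distributions. arXiv:2605.03839.
- [FGJW23] W. Feng, H. Guo, M. Jerrum, J. Wang. A simple polynomial-time approximation algorithm for the total variation distance between two product distributions. TheoretiCS, 2023.
- [FLY25] W. Feng, H. Liu, M. Yang. Approximating the total variation distance between spin systems. arXiv:2502.05437.
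- [Fu26] Y. Fu. On deterministically computing total variation distance via zonotope compression. arXiv:2609.24235.
- [IPZ01] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? J. Comput. Syst. Sci., 2001.
- [KLM89] R. M. Karp, M. Luby, N. Madras. Monte-Carlo approximation algorithms for enumeration problems. J. Algorithms, 1989.
- [LPS+18] D. Lokshtanov, F. Panolan, S. Saurabh, R. Sharma, M. Zehavi. Covering small independent sets and separators with applications to parameterized algorithms. SODA 2018.
- [LY26] Z. Li, M. Yang. Deterministic approximation of the total variation distance between spin systems. arXiv:2610.11812.
- [MMS21] A. Moitra, E. Mossel, C. Sandon. Learning to sample from censored Markov random fields. COLT 2021.
- [Tov84] C. A. Tovey. A simplified NP-complete satisfiability problem. Discrete Appl. Math., 1984.
- [WY16] A. Wigderson, A. Yehudayoff. Population recovery and partial identification. Machine Learning, 2016.
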